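# What Is a Concentrated Margin Distribution Worth in Dynamic Environments?

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal margin distribution machine (ODM) asks that margins lie in a band $[1-\theta,1+\theta]$, whereas large margin methods only bound them from below. ODM has been extended to dynamic environments, but the existing analysis does not say whether the band makes prediction any easier. In this paper, we determine the minimax number of mistakes on streams that a moving classifier fits with small ODM loss. In dimension $n$, with $K$ stationary pieces of norm at most $B$, it is asymptotically $K(n-1)\ln B/\ln(1+1/\theta)$. Thus the band multiplies the cost of each bit of the target by the Hausdorff dimension of a Cantor set. Continuous drift and ODM loss act by widening the band, and we find the resulting leading constants exactly. We also propose a restart-free method, with nearly quadratic time per round, that is optimal up to a dimension-independent factor without knowing the amount of change or loss.

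## Introduction

Margin theory suggests that the distribution of the margins matters more than their minimum (Gao and Zhou 2013). The optimal margin distribution machine (Zhang and Zhou 2019) therefore penalizes margins on both sides of a band $[1-\theta,1+\theta]$. Relative margin machines (Shivaswamy and Jebara 2010) also bound margins from above. Zhang, Zhao, and Jin (2020) brought ODM to dynamic environments by combining restarted learners. Their analysis uses only strong convexity and boundedness, so it leaves a basic question unasked: *how many mistakes does a concentrated margin distribution save?*

Known results do not answer it. For targets of norm $B$, first-order tracking bounds are polynomial in $B$ (Cavallanti, Cesa-Bianchi, and Gentile 2007). Version space methods make $O(n\ln B)$ mistakes on a fixed target, using only the minimum margin (Gilad-Bachrach, Navot, and Tishby 2004). Closest to our question are the second-order Perceptron (Cesa-Bianchi, Conconi, and Gentile 2005) and its drifting version (Moroshko and Crammer 2014). Their upper bounds involve the second moment of the margins, but do not identify the minimax value. Recently Li et al. (2026) obtained dynamic regret $\widetilde O(n+n^{1/3}T^{1/3}P^{2/3})$ for exp-concave losses, with horizon $T$ and path length $P$. This corresponds to our term $\sqrt nP$ below. However, they fix the diameter and suppress logarithms, and the effect of the band lies in the logarithm of the diameter.

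Let the target have $K$ stationary pieces of norm at most $B$, additional drift of length $P$, and total ODM loss $L$. We prove that the minimax number of mistakes is

$$M^\star=\Theta\Big(Kn+\sqrt nP+L+\alpha(\vartheta)\,Kn\ln\frac{B}{\sqrt n}\Big).$$

Here $\vartheta$ is an explicit effective width of the band, and $\alpha(\vartheta)=1/\log_2(1+1/\vartheta)$ for $0<\vartheta\le1$. We also determine the leading constant. When $B\to\infty$ and the other parameters are fixed, there are four regimes.

| Regime | $M^\star$ |
|---|---|
| $\theta>0$ | $(1+o(1))\,K(n-1)\ln B/\ln(1+1/\theta)$ |
| $\theta=0,\ L>0$ | $(2+o(1))\,K(n-1)\ln B/\ln\ln B$ |
| $\theta=L=0,\ P>0$ | $(1+o(1))\,K(n-2)\ln B/\ln\ln B$ |
| $\theta=L=P=0$ | exactly $Kn$ |

In particular, the costs of discrete changes and drift do not add. With $\theta=L=0$, the changes alone cost $Kn$ mistakes however large they are. Any positive drift budget makes their cost unbounded in $B$.

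We first introduce the setting and describe the method. We then prove the mistake bounds and the exact constants, and close with open problems.

## Preliminaries

Norms are Euclidean, $e_1,\dots,e_n$ is the standard basis, $[m]=\{1,\dots,m\}$, and $[s]_+=\max\{s,0\}$. Throughout, $n\ge3$, instances satisfy $\|x\|\le1$, and labels are $\pm1$.

### Margin Distribution

Fix $\mu>0$ and $\bar\theta\in[1/2,1)$. For a tolerance $\theta\in[0,\bar\theta]$, the ODM loss is

$$\ell(w;x,y)=\frac{[1-\theta-yw^\top x]_+^2+\mu[yw^\top x-1-\theta]_+^2}{(1-\theta)^2}.$$

The *deviation* $\xi=[\,|yw^\top x-1|-\theta\,]_+$ is the distance from the margin to the band. It satisfies

$$\min\{1,\mu\}\,\xi^2\le\ell\le(1+\mu)\,\xi^2/(1-\theta)^2.\tag{1}$$

For $0<\epsilon\le1$, let $\alpha(\epsilon)=1/\log_2(1+1/\epsilon)$. Set $\alpha(0)=0$, and $\alpha(\epsilon)=1$ for $\epsilon>1$. Keeping only the bands $\pm[1-\epsilon,1+\epsilon]$ of the interval $[-1-\epsilon,1+\epsilon]$, and iterating, produces a Cantor set of dimension $\alpha(\epsilon)$. For example, $\epsilon=1/2$ gives the middle-thirds set. Directly from the definition,

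$$1/\alpha(c\epsilon)\le1/\alpha(\epsilon)+\log_2(1/c)\qquad\text{for }c,\epsilon\in(0,1].\tag{2}$$

### Dynamic Environments

In round $t$ the learner sees $x_t$, predicts a label, and then sees $y_t$. The function variation used by Zhang, Zhao, and Jin (2020) can grow linearly even for a fixed target, so we measure the movement of the target itself.

A finite stream is *admissible* if there are classifiers $u_t=a_t+v_t$ such that:

1. $\|a_t\|\le B$, and $a_t$ changes at most $K-1$ times;
2. $v_0=0$ and $\sum_t\|v_t-v_{t-1}\|\le P$;
3. $\sum_t\ell(u_t;x_t,y_t)\le L$.

Subsequences of admissible streams are admissible. Let $M^\star$ be the least number of mistakes that a deterministic learner can guarantee on all admissible streams, of any length. We assume $B\ge12\sqrt n$ and write

$$h=\ln(B/\sqrt n),\qquad H=Knh,$$

$$\vartheta_0=\theta+\sqrt{L/H},\qquad\vartheta_1=\sqrt nP/H,\qquad\vartheta=\vartheta_0+\vartheta_1.$$

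## The Proposed Method

As in Zhang, Zhao, and Jin (2020), we combine a small pool of candidate learners. Our candidates never restart, and they differ in their guess $\epsilon$ of the effective width $\vartheta$.

### Candidate Learner

For $\epsilon\in(0,1)$, put

$$\kappa=1-\sqrt\epsilon,\qquad\lambda=\ln(1/\epsilon),\qquad\tau=\kappa^2/4,\qquad\rho=\kappa\lambda/(4n).$$

**Algorithm 1 (candidate of width $\epsilon$).** Start with $w=0$ and $\Sigma=\tau I$. Predict $\operatorname{sign}(w^\top x_t)$, with ties going to $+1$. After a mistake, set $z=y_tx_t$ and $q=z^\top\Sigma z$, and replace $(w,\Sigma)$ by

$$w'=w+\frac{1-w^\top z}{1+q}\Sigma z,\qquad
\Sigma'=e^\rho\Big(\Sigma-\frac{\Sigma zz^\top\Sigma}{1+q}+\tau^2zz^\top\Big).$$

This is recursive least squares with forgetting, aimed at margin $1$. The last term keeps $\Sigma\succeq\tau I$. Li et al. (2026) also use a covariance floor to control comparator movement. Here a rank-one correction enforces it in $O(n^2)$ time.

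### Combining the Candidates

Let $\epsilon_i=\bar\theta^{\,2^{i-1}}$, and let $N$ be the largest index with $\epsilon_N\ge e^{-h}$.

**Algorithm 2.** Run Algorithm 1 with each width $\epsilon_i$, $i\in[N]$, and give candidate $i$ the initial weight $2^{i-N-1}$. In each round, predict by weighted majority, then halve the weight of every candidate that erred.

A round takes $O(n^2\ln h)$ arithmetic operations. The method needs only $B$ and $\bar\theta$, and none of $\theta,K,P,L$ or the horizon.

## Theoretical Analysis

We first determine $M^\star$ up to constant factors, and then find its leading constant.

### Mistake Bound

Constants in this subsection depend only on $\mu$ and $\bar\theta$. The first lemma shows that a candidate pays linearly for small moves and logarithmically for large ones.

**Lemma 1.** *Let $\epsilon\ge\theta$. For any stream and any classifiers $u_t$ with deviations $\xi_t$, where $u_0=0$, the number $M$ of mistakes of Algorithm 1 satisfies*

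$$M\le\frac{16n}{\kappa\lambda}\sum_t\ln\Big(1+\frac{\|u_t-u_{t-1}\|}{\kappa\epsilon\sqrt n}\Big)+\frac{2}{\kappa^2\epsilon^2\lambda}\sum_t\xi_t^2.$$

*Proof.* At a mistake let $S=(\Sigma^{-1}+zz^\top)^{-1}$, so that $\Sigma'=e^\rho(S+\tau^2zz^\top)$. If $\Sigma\succeq\tau I$, then

$$S\succeq(\tau^{-1}I+zz^\top)^{-1}\succeq\tau I-\tau^2zz^\top.$$

Hence $\Sigma\succeq\tau I$ always holds. Moreover,

$$\frac{\det\Sigma'}{\det\Sigma}=e^{n\rho}\,\frac{1+\tau^2z^\top S^{-1}z}{1+q}\le e^{n\rho}\,\frac{1+\tau+\tau^2}{1+q}\le\frac{e^{2n\rho}}{1+q},$$

because $\lambda\ge2\kappa$ gives $2\tau\le n\rho$. The determinant never falls below its initial value, so the sum of $\ln(1+q)$ over all mistakes is at most $\kappa\lambda M/2$. Call a mistake *bad* if $1+q>1/\epsilon$. At most $\kappa M/2$ mistakes are bad.

For the current comparator $u$, let $\Phi=(u-w)^\top\Sigma^{-1}(u-w)$. Completing the square gives the standard least squares identity

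$$(u-w')^\top S^{-1}(u-w')=\Phi+(1-u^\top z)^2-\frac{(1-w^\top z)^2}{1+q}.$$

At a mistake $w^\top z\le0$. Since $\epsilon=(1-\kappa)^2$, convexity gives

$$(1-u^\top z)^2\le(\epsilon+\xi)^2\le(1-\kappa)\epsilon+\xi^2/\kappa.$$

As $\Sigma'\succeq e^\rho S$, the new value of $\Phi$ satisfies

$$\Phi'\le e^{-\rho}\Big(\Phi+(1-\kappa)\epsilon+\frac{\xi^2}{\kappa}-\frac1{1+q}\Big).\tag{3}$$

Put $C=\kappa\epsilon/(e^\rho-1)$. Bernoulli's inequality gives $e^\rho-1\le\kappa/(4n\epsilon)$, so $C\ge4n\epsilon^2$. Consider the potential $\ln(1+\Phi/C)$, which starts at zero and is nonnegative. It changes in three ways.

- At a mistake that is not bad, (3) and $C=e^{-\rho}(C+\kappa\epsilon)$ give $C+\Phi'\le e^{-\rho}(C+\Phi+\xi^2/\kappa)$. The increase is at most $-\rho+\xi^2/(\kappa C)$.
- At a bad mistake, use (3) and $e^{-\rho}(1-\kappa)\epsilon/C\le\rho(1-\kappa)/\kappa$. The increase is at most $-\rho+\rho/\kappa+\xi^2/(\kappa C)$.
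- When $u$ moves a distance $\delta$, the quantity $\sqrt{C+\Phi}$ grows by at most $\delta/\sqrt\tau=2\delta/\kappa$. The increase is at most $2\ln(1+\delta/(\kappa\epsilon\sqrt n))$.

Summing these bounds yields

$$\frac{\rho M}{2}\le2\sum_t\ln\Big(1+\frac{\|u_t-u_{t-1}\|}{\kappa\epsilon\sqrt n}\Big)+\frac{\sum_t\xi_t^2}{4n\kappa\epsilon^2},$$

which is the claim. □

To combine the candidates we use the following result of Littlestone and Warmuth (1994).

**Lemma 2.** *Suppose the initial weights $\beta_i$ sum to at most one and candidate $i$ makes $M_i$ mistakes. Then weighted majority with halving makes at most $(M_i+\log_2(1/\beta_i))/\log_2(4/3)$ mistakes.*

For the lower bound, we hide each coordinate of the target in a Cantor set. The spread of the margins is paid for by tolerance, by loss, or by drift.

**Lemma 3.** *Let $n_0\ge1$, and let $n_1\ge0$ be a multiple of $n_0$ with $n_0+n_1\le n-1$. Suppose $\omega_0,\omega_1\in[0,1)$ satisfy*

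$$\omega_0\le\max\Big\{\theta,\ (1-\theta)\sqrt{\tfrac{L}{2(1+\mu)H}}\Big\},\qquad\omega_1\le\frac{\sqrt{n_0}\,P}{12H}.$$

*Then $M^\star\ge K\big(n_0\alpha(\omega_0)+n_1\alpha(\omega_1)\big)\log_2\frac{B}{6\sqrt n}$.*

*Proof.* We choose each instance from the previous labels so that every label sequence is admissible. The adversary can then contradict every prediction. The following construction is repeated $K$ times.

Let $R=B/(2\sqrt n)$ and set the last coordinate of the target to $a(n)=2R$. Process the coordinates $i=1,\dots,n_0+n_1$ in order, with $\omega=\omega_0$ for the first $n_0$ and $\omega=\omega_1$ for the rest. Unused coordinates are zero. Put

$$r=\omega/(1+\omega),\qquad k=1+\lfloor\alpha(\omega)\log_2(R/3)\rfloor.$$

Then $Rr^{k-1}\ge3$ (with $0^0=1$) and $k\le2h$.

Coordinate $i$ receives $k$ rounds, whose labels we call $y_1,\dots,y_k$. Define

$$c_j=R\sum_{l<j}y_lr^{l-1},\qquad x_j=\frac{e_i-c_je_n/(2R)}{Rr^{j-1}},\qquad a(i)=c_{k+1}.$$

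Since $|c_j|\le2R$, we have $\|a\|\le B$ and $\|x_j\|\le\sqrt2/3$. Also,

$$|a^\top x_j-y_j|=\Big|\sum_{l>j}y_lr^{l-j}\Big|\le\frac r{1-r}=\omega.$$

The whole stream has at most $2H$ rounds. While the first $n_0$ coordinates are processed, take $v_t=0$. By (1) and the condition on $\omega_0$, the total loss in these rounds is at most $L$.

Split the remaining rounds into blocks of length $n_0$. In the $s$-th round of a block, add the vector $\frac13\big(e_s-a(s)e_n/(2R)\big)$ to the instance. This vector is determined by earlier labels and is orthogonal to $a$, and the new instance has norm at most $2\sqrt2/3<1$.

Let $d_s$ be the value of $a^\top x-y$ in that round, and take $v_t=-3\sum_{s\in[n_0]}d_se_s$ throughout the block. Then $a+v_t$ has margin exactly $1$ in the block, and $\|v_t\|\le3\omega_1\sqrt{n_0}$. There are at most $2H/n_0$ blocks in total, so the path length is at most $12\omega_1H/\sqrt{n_0}\le P$. Counting the rounds proves the lemma. □

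We can now state the first main theorem.

**Theorem 1.** *We have*

$$M^\star=\Theta\big(Kn+\sqrt nP+L+\alpha(\vartheta)H\big),$$

*and Algorithm 2 attains this bound.*

*Proof.* For the upper bound, take a candidate with $\epsilon=\epsilon_i\ge\theta$. It has $\kappa\ge1-\sqrt{\bar\theta}$ and $1/\epsilon\le e^h$. Starting from $a_0=0$, the sequence $a_t$ makes at most $K$ moves, each of length at most $2B$. Also $N-i+1\le2^{N-i}\le h/\lambda$. Using $\ln(1+s+s')\le\ln(1+s)+s'$ and (1), Lemmas 1 and 2 bound the mistakes of Algorithm 2 by

$$O\Big(\frac{H+\sqrt nP/\epsilon+L/\epsilon^2}{\lambda}\Big).\tag{4}$$

If $\vartheta>\bar\theta$, then $\alpha(\vartheta)\ge\alpha(1/2)$ and the choice $i=1$ suffices. Otherwise take the largest $i\le N$ with $\epsilon_i\ge\vartheta$. Then $\sqrt nP/\epsilon\le H$ and $L/\epsilon^2\le H$, so (4) is $O(H/\lambda)$. If $i=N$, then $\lambda>h/2$ and this is $O(Kn)$. If $i<N$, then $\epsilon^2<\vartheta$, so $\alpha(\vartheta)\ge\alpha(\epsilon^2)=\Omega(1/\lambda)$.

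For the lower bound, apply Lemma 3 with $n_0=n_1=\lfloor(n-1)/2\rfloor\ge n/4$ and $\omega_j=c\min\{\vartheta_j,1\}$, for a small constant $c$. One of $\vartheta_0,\vartheta_1$ is at least $\vartheta/2$, so (2) gives $M^\star=\Omega(\alpha(\vartheta)H)$.

Next, any labeling of $e_1,\dots,e_n$ is fitted with margin $1$ by a vector in $\{\pm1\}^n$. Using such vectors for $a_t$ gives $M^\star\ge Kn$. Using them for $v_t$ gives $M^\star\ge n\lfloor P/(2\sqrt n)\rfloor$. Finally, the zero classifier has loss $1$ on every example, so $M^\star\ge\lfloor L\rfloor$. The largest of these four bounds has the claimed order. □

Uniformly random labels in the same constructions show that randomization can improve Theorem 1 by at most a constant factor.

### Exact Constants

The Halving algorithm (Littlestone 1988) weighs a version space by its size. The next lemma lets us weigh it by its volume raised to the power $\alpha$, and this is what saves the factor $\alpha$.

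**Lemma 4.** *Let $0<\omega<1$ and $\alpha=\alpha(\omega)$. If a log-concave probability density on $\mathbb R$ gives masses $p_\pm$ to the bands $\pm[1-\omega,1+\omega]$, then*

$$p_+^\alpha+p_-^\alpha\le1.$$

Equality holds for the uniform density on $[-1-\omega,1+\omega]$. The reduction to exponential densities below is a familiar device (Lovász and Simonovits 1993). The scalar inequality it leads to is a comparison of Stolarsky means (Páles 1988), which we prove directly.

*Proof.* We may assume $p_+\ge p_->0$. Let $f$ be the density, and choose $g(s)=ce^{bs}$, $b\ge0$, with the same masses on the two bands. Each band contains a point where $f\ge g$, so log-concavity gives $f\ge g$ between the bands. Thus $\int_{-1-\omega}^{1+\omega}g\le1$.

If $b=0$, this gives $p_\pm\le\omega/(1+\omega)=2^{-1/\alpha}$, as required. If $b>0$, it gives

$$p_\pm\le e^{\pm b}\,\frac{\sinh(\omega b)}{\sinh((1+\omega)b)}.$$

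Since $2\cosh(\alpha b)=\sinh(2\alpha b)/\sinh(\alpha b)$, taking logarithms reduces the claim to

$$\int_\alpha^{2\alpha}\coth(bs)\,ds\le\alpha\int_\omega^{1+\omega}\coth(bs)\,ds.\tag{5}$$

We have $[\alpha,2\alpha]\subseteq[\omega,1+\omega]$. Indeed, $(1+1/\omega)^\omega\le2$ by Bernoulli's inequality, and $(1+\omega)\ln(1+1/\omega)$ decreases to $2\ln2$ as $\omega$ increases to $1$.

The two sides of (5) are equal if the integrand is replaced by $1$ or by $1/s$. We may therefore replace it by $\phi(s)=\coth(bs)-c_0-c_1/s$, with $c_0,c_1$ chosen so that $\phi(\alpha)=\phi(2\alpha)=0$. The derivative of $\coth(bs)$ with respect to $1/s$ is $b^{-1}(bs/\sinh(bs))^2$, which increases with $1/s$. So $\phi$ is convex in $1/s$, and hence is nonpositive on $[\alpha,2\alpha]$ and nonnegative elsewhere. Therefore

$$\alpha\int_\omega^{1+\omega}\phi\ \ge\ \alpha\int_\alpha^{2\alpha}\phi\ \ge\ \int_\alpha^{2\alpha}\phi.\qquad\square$$

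**Theorem 2.** *Fix $n,K,\mu,\bar\theta$ and let $B\to\infty$. Allow $\theta,P,L$ to vary with $B$, subject to $P+L=o(\ln B)$ and $\alpha(\vartheta)\ln B\to\infty$. Then*

$$M^\star=(1+o(1))\,K\big(\alpha(\vartheta_0)+(n-2)\,\alpha(\vartheta)\big)\log_2B.$$

*Proof.* Constants may now depend on $n$ and $K$. Write $\alpha_*=\alpha(\vartheta)$. The main term has order $\alpha_*h$, so errors $o(\alpha_*h)$ are negligible. By passing to subsequences, we may assume that $\theta$ tends to a limit $\theta_*$. Then $\vartheta_0$ and $\vartheta$ also tend to $\theta_*$.

*Lower bound.* If $\theta_*>0$, use Lemma 3 with $(n_0,n_1)=(n-1,0)$, $\omega_0=\theta$ and $\omega_1=0$. If $\theta_*=0$, use $\omega_j=c\vartheta_j$ for a small constant $c$. In that case take $(n_0,n_1)=(n-1,0)$ when $\vartheta_0\ge\vartheta_1$, and $(1,n-2)$ otherwise. By (2), multiplying a vanishing width by a constant changes $\alpha$ by a factor $1+o(1)$. This gives the lower bound.

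*Choice of resolutions.* For the upper bound we choose $0<\eta_0\le\eta_1=o(1)$ such that, with $\omega_j=\theta+4\eta_j$ and $\alpha_j=\alpha(\omega_j)$,

$$\ln(1/\eta_0)=o(h),\qquad L/\eta_0^2+P/\eta_1=o(\alpha_*h),\tag{6}$$

$$\alpha_0\le\alpha(\vartheta_0)+o(\alpha_*),\qquad\alpha_1\le(1+o(1))\,\alpha_*.\tag{7}$$

If $\theta_*>0$, the choice $\eta_0=\eta_1=((1+P+L)/h)^{1/4}$ works.

If $\theta_*=0$, then $\alpha_*\to0$. Let $\sigma=2^{-\sqrt{h/\alpha_*}}$. Then $\ln(1/\sigma)=o(h)$ and $\alpha(\sigma)=o(\alpha_*)$, so eventually $\sigma\le\vartheta$. Take

$$\eta_0=\max\{\vartheta_0,\sigma\}/\alpha_*^2,\qquad\eta_1=\vartheta/\alpha_*^2=o(1).$$

Now (6) holds because $\eta_0\ge\sigma$, $L/\eta_0^2\le H\alpha_*^4$ and $P/\eta_1\le H\alpha_*^2$. Condition (7) follows from (2), since $\omega_j\le5\eta_j$ and $\log_2(5/\alpha_*^2)=o(1/\alpha_*)$.

*The learner.* Let $m=\lceil2Kn\alpha_*\log_2B\rceil$, which tends to infinity. The learner discards every round that it predicts correctly. We may therefore consider the admissible stream of its first $M\le m$ mistakes, numbered $1,\dots,M$. We will show that $M$ obeys the claimed bound. This bound is less than $m$, so the learner makes no further mistakes.

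An *expert* consists of three guesses:

- a partition of $[m]$ into at most $K$ intervals, each with a radius $R\in\{B^{j/m}:0\le j\le m\}$;
- a set of at most $L/(\min\{1,\mu\}\eta_0^2)$ *skipped* rounds;
- points $\hat v_1,\dots,\hat v_m$ of the lattice $(\eta_1/\sqrt n)\mathbb Z^n$, visited in order from $0$ using at most $J=\lfloor nP/\eta_1\rfloor$ lattice steps in total.

There are at most $(m+1)^{2K}$ choices for the first guess and $\binom{m+J}{J}(2n)^J$ for the third. By (6), both $J$ and the number of skipped rounds are $o(m)$. So there are $2^{o(m)}$ experts.

At the start of each interval, an expert sets $V$ to the ball of radius $2R$ about the origin. The first unskipped round of the interval with $\|x_t\|>\eta_0$ is the *pivot*. In an unskipped round, let $j=0$ before the pivot and $j=1$ from the pivot on, and define

$$V_y=\{w\in V:\ |y(w+\hat v_t)^\top x_t-1|\le\omega_j\}.$$

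In skipped rounds and at the pivot, the expert gives each label the score $1/2$. In other rounds it gives label $y$ the score $(\operatorname{vol}V_y/\operatorname{vol}V)^{\alpha_j}$, or zero if $\operatorname{vol}V=0$. After every unskipped round it replaces $V$ by $V_{y_t}$.

The set $V$ is convex, so its one-dimensional marginals are log-concave by the Brunn–Minkowski inequality. By Lemma 4, the two scores always sum to at most one. (If $x_t=0$, both sets $V_y$ are empty.)

The weight of an expert is the product of its scores for the observed labels. The learner predicts the label that would leave the larger total weight. Each mistake then at least halves the total weight, so for any expert with final weight $W$,

$$M\le\log_2(1/W)+o(m).\tag{8}$$

*A good expert.* Take the true partition. On an interval with $a_t=a$, take the smallest available $R\ge\|a\|$, so that $R\le B^{1/m}\max\{1,\|a\|\}$. Skip the rounds with $\xi_t>\eta_0$, which (1) permits.

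To obtain $\hat v_t$, move each coordinate one lattice step toward that of $v_t$ for as long as they differ by at least the mesh. Then $\|\hat v_t-v_t\|\le\eta_1$. Each step reduces the $\ell_1$ discrepancy by $\eta_1/\sqrt n$, while the drift adds at most $\sqrt nP$ in total. So at most $J$ steps are used.

Fix an interval, and consider

$$Q=\{(1+s)a+z:\ |s|\le\eta_0/(3+P),\ \|z\|\le\eta_0\}.$$

This set lies in the initial ball. In unskipped rounds $|a^\top x_t|\le3+P$, so every $w\in Q$ satisfies

$$|y_t(w+\hat v_t)^\top x_t-1|\le\theta+3\eta_0+\eta_1\|x_t\|\le\omega_j.$$

Hence $Q\subseteq V$ throughout the interval. Its volume is $\Omega\big(\eta_0^n\max\{1,\|a\|\}/(3+P)\big)$.

Let $g$ be the base-two logarithm of the ratio of the initial volume to the current volume of $V$. Denote its values just before the pivot, just after the pivot, and at the end of the interval by $g_1\le g_2\le g_3$. The volume of $Q$ and (6) give

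$$g_3\le(n-1)\log_2R+o(h).$$

After the pivot, $V$ lies in a slab of width at most $2/\eta_0$, so

$$g_2\ge\log_2R-o(h).$$

The scores telescope. Apart from one bit for the pivot and one for each skipped round, the interval contributes to $\log_2(1/W)$ the amount

$$\begin{aligned}\alpha_0g_1+\alpha_1(g_3-g_2)&\le\alpha_1g_3-(\alpha_1-\alpha_0)g_2\\&\le\big(\alpha_0+(n-2)\alpha_1\big)\log_2B+o(m).\end{aligned}$$

If there is no pivot, the contribution is $\alpha_0g_3$, which obeys the same bound because $\alpha_0\le\alpha_1$. Summing over the intervals and applying (7) and (8) completes the proof. □

The first three rows of the table in the Introduction follow by substitution. The pivot explains why drift affects only $n-2$ directions. Drift barely changes the margin of a short instance, and the first long instance reveals one direction of the target at the price of a single mistake.

The last row is elementary.

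**Proposition 1.** *If $\theta=P=L=0$, then $M^\star=Kn$.*

*Proof.* The lower bound was shown in Theorem 1. For the upper bound, store the equations $w^\top x_t=y_t$ of mistaken rounds and predict with any solution. When a new equation makes the system inconsistent, start a new phase with that equation alone.

Every stored equation lowers the dimension of the solution set, so a phase has at most $n$ mistakes. The target must change between the first mistakes of two consecutive phases, so there are at most $K$ phases. □

## Conclusions

A concentrated margin distribution has a precise value in online classification. It reduces the cost of locating the target after a change to $\alpha(\theta)$ mistakes per bit, while the cost $\Theta(\sqrt nP)$ of following drift is unaffected. Drift and ODM loss erode the saving by widening the band.

The learner of Theorem 2 knows the budgets and is not efficient, and it remains open whether an efficient method can attain the exact constants. The constants in Theorem 1 also deteriorate as $\bar\theta\to1$ or $\mu\to0$. A bound uniform in these limits would describe the whole transition from ODM to large margin learning.

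## References

Cavallanti, G.; Cesa-Bianchi, N.; and Gentile, C. 2007. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning* 69.

Cesa-Bianchi, N.; Conconi, A.; and Gentile, C. 2005. A second-order Perceptron algorithm. *SIAM Journal on Computing* 34(3).

Gao, W., and Zhou, Z.-H. 2013. On the doubt about margin explanation of boosting. *Artificial Intelligence* 203.

Gilad-Bachrach, R.; Navot, A.; and Tishby, N. 2004. Bayes and Tukey meet at the center point. In *COLT*.

Li, Y.; Wu, W.; Zhang, H.; Wang, Q.; Zhang, C.; Zheng, C.; Fang, C.; Li, H.; and Lin, Z. 2026. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108(2).

Lovász, L., and Simonovits, M. 1993. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4(4).

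Moroshko, E., and Crammer, K. 2014. Selective sampling with drift. In *AISTATS*.

Páles, Z. 1988. Inequalities for differences of powers. *Journal of Mathematical Analysis and Applications* 131.

Shivaswamy, P. K., and Jebara, T. 2010. Maximum relative margin and data-dependent regularization. *Journal of Machine Learning Research* 11.

Zhang, T.; Zhao, P.; and Jin, H. 2020. Optimal margin distribution learning in dynamic environments. In *AAAI*.

Zhang, T., and Zhou, Z.-H. 2019. Optimal margin distribution machine. *IEEE Transactions on Knowledge and Data Engineering*.
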